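\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\Hs}{H_\star}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global linear convergence of MultiLRSGA in monotone games\\ from arbitrary secant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MultiLRSGA corrects gradient play in an $h$-player game by an antisymmetric matrix built from Broyden updates. It is known to converge when the starting point is close to a stable Nash equilibrium and the initial matrices are close to the Jacobians there. We remove both restrictions for smooth monotone games. For any bounded set of starting points and initial matrices, the method converges linearly if the correction weight $\tau$ is small and the stepsize is at most a fixed fraction of $2\tau$. Strong monotonicity is not needed. We require that the undamped modes at the equilibrium, if there are any, involve only players with scalar strategies. This can be arranged in every game by treating each coordinate as a player, and the result is false if the requirement is dropped. The initial matrices may have norm of order $\tau^{-2/3}$. This exponent, the threshold $2\tau$ and the leading constant in the rate are all sharp. The proof combines a Lyapunov function that contains the secant matrix with a bound on the growth of that matrix in terms of the dissipation along the trajectory.
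\end{abstract}

\section{Introduction}

Simultaneous gradient descent can fail even at a stable Nash equilibrium. If the game Hessian has a purely imaginary eigenvalue, the iteration is unstable for every positive stepsize. Symplectic Gradient Adjustment (SGA), due to Balduzzi et al.~\cite{balduzzi} and Letcher et al.~\cite{letcher}, damps such rotations by means of the antisymmetric part of the game Hessian.

Vater et al.~\cite{vater} replaced the mixed derivatives in SGA by Broyden approximations~\cite{broyden}. They proved local convergence of the resulting two-player method, LRSGA, and global convergence of exact SGA for quadratic games. Foglia, Colao and Borz\`i~\cite{multi} introduced the $h$-player method MultiLRSGA. Their Theorem~1 gives linear convergence when the map with the exact correction frozen at the equilibrium is a local contraction and $\eta\tau(h-1)L_F<1$, where $L_F$ is a Lipschitz constant of the game gradient. It requires both the starting point and the initial secant matrices to be sufficiently accurate. Limited-memory variants appear in~\cite{lm,lmmulti}; the multi-player theory in~\cite{lmmulti} is again local and assumes a positive definite symmetric part. Global results exist for other secant methods, which use a line search~\cite{lifukushima} or an extragradient framework with online learning of the Jacobian~\cite{jiang}. MultiLRSGA has no such safeguard.

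The local proofs for LRSGA and MultiLRSGA follow the bounded deterioration principle of Broyden, Dennis and Mor\'e~\cite{bdm}: the secant error starts small and stays small. They do not apply to a distant starting point with random initial matrices, which is how the method is tested in~\cite{multi}. In that situation the error in the correction may be much larger than the correction itself. If the game has undamped modes, this inaccurate correction must nevertheless supply the damping that gradient descent lacks.

We show that it does. In a monotone game with a stable equilibrium $w^\star$, Theorem~\ref{thm:main} gives, for small $\tau$,
\[
\norm{w^k-w^\star}\le(1+\varepsilon)\exp\!\big(-(1-\varepsilon)\sigma^2\eta(\tau-\eta/2)\,k\big)\norm{w^0-w^\star}
\]
for all $w^0$ in any prescribed ball and all initial matrices of norm at most $b\tau^{-2/3}$. Here $\sigma$ is an error-bound constant of the game gradient. The theorem carries one structural hypothesis, which is automatic if there are no undamped modes or if each coordinate is treated as a player. In the latter case no constant depends on the dimension or on the number of players. The permitted size of $\tau$ depends on the ball, and a restart rule removes the need to know it. Without monotonicity we obtain local convergence from arbitrary matrices. These results concern MultiLRSGA; we claim no complexity advantage over the extragradient method~\cite{korpelevich}.

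Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:method} recalls the method. Section~\ref{sec:convergence} contains the key lemma and the convergence theorem. Section~\ref{sec:examples} proves sharpness on explicit games, and Section~\ref{sec:conclusion} states what remains open.

\section{Problem setting and notation}\label{sec:setting}

Player $i\in\{1,\dots,h\}$ chooses $x_i\in\R^{d_i}$ to minimize $f_i\in C^3(\Omega,\R)$, where $\Omega\subseteq\R^d$ is open and convex and $d=\sum_id_i$. We call the player \emph{scalar} if $d_i=1$. For $w=(x_1,\dots,x_h)$, the game gradient and the game Hessian are
\[
F(w)=\big(\nabla_{x_1}f_1(w),\dots,\nabla_{x_h}f_h(w)\big),\qquad H(w)=DF(w)=S(w)+A(w),
\]
with $S$ symmetric and $A$ antisymmetric. Vector norms are Euclidean and matrix norms are spectral.

Throughout, $w^\star$ is an interior Nash equilibrium that is \emph{stable} in the sense of~\cite{vater,multi}. We use only the properties
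\[
F(w^\star)=0,\qquad \Hs\coloneqq H(w^\star)\ \text{is invertible},\qquad S(w^\star)\succeq0 .
\]
The game is \emph{monotone} if $\ip{F(w)-F(v)}{w-v}\ge0$ for all $v,w$.

An \emph{undamped mode} is a nonzero $v=(v_1,\dots,v_h)\in\C^d$ with $\Hs v=\ii\omega v$ for some real $\omega$. Such a vector has $v^*S(w^\star)v=\operatorname{Re}(v^*\Hs v)=0$, and therefore
\begin{equation}\label{eq:mode}
S(w^\star)v=0,\qquad \Hs^\top v=-\ii\omega v .
\end{equation}

\section{The MultiLRSGA Method}\label{sec:method}

\subsection{The iteration in stacked form}

In~\cite{multi}, player $i$ keeps a secant matrix $M_i^k\in\R^{d_i\times d}$. Let $M^k\in\R^{d\times d}$ have these matrices as its block rows. Let $\Ahat_k$ be the matrix $\frac12(M^k-(M^k)^\top)$ with its $h$ diagonal blocks set to zero. With $F_k=F(w^k)$ and parameters $\eta,\tau>0$, MultiLRSGA is
\begin{equation}\label{eq:method}
w^{k+1}=w^k+s_k,\qquad s_k=-\eta(I-\tau\Ahat_k)F_k,\qquad M^{k+1}=M^k+r_ku_k^\top,
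\end{equation}
where
\[
y_k=F_{k+1}-F_k,\qquad u_k=\frac{s_k}{\norm{s_k}},\qquad r_k=\frac{y_k-M^ks_k}{\norm{s_k}} .
\]
The secant equation $M^{k+1}s_k=y_k$ holds. Since $\Ahat_k$ is antisymmetric, $s_k=0$ only if $F_k=0$, in which case the method stops. We write
\[
\tau\Ahat_k=B_k-N_k,\qquad B_k=\tfrac\tau2\big(M^k-(M^k)^\top\big),
\]
where $N_k$ is the block diagonal part of $B_k$. The blocks of $N_k$ belonging to scalar players vanish.

\subsection{Splitting the players}\label{subsec:split}

Replace each player $i$ by $d_i$ scalar players, all with objective $f_i$. This leaves $F$ and $H$ unchanged, and $w^\star$ remains a stable Nash equilibrium. MultiLRSGA for the split game is~\eqref{eq:method} with $N_k=0$. It uses the same storage as before, and still takes one evaluation of $F$ and $O(d^2)$ operations per step. Our results for scalar players are therefore available for every game. Proposition~\ref{prop:players} shows that splitting is sometimes necessary.

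\section{Global Convergence Analysis}\label{sec:convergence}

\subsection{Assumptions and a consequence of monotonicity}

\begin{assumption}\label{ass:ball}
The closed ball $\mathcal U$ with centre $w^\star$ and radius $2R$ lies in $\Omega$. There are $L,\sigma>0$ and $\rho\ge0$ such that, for all $v,w\in\mathcal U$,
\begin{gather*}
\norm{H(w)}\le L,\qquad \norm{H(w)-H(v)}\le \frac LR\norm{w-v},\qquad \norm{F(w)}\ge\sigma\norm{w-w^\star},\\
\ip{F(w)-F(v)}{w-v}\ge-\rho\norm{w-v}^2 .
\end{gather*}
\end{assumption}

We shall see that a monotone game on $\R^d$ satisfies this with $\rho=0$ for every $R$, and that any game satisfies it with $\rho=O(R)$ for small $R$.

\begin{assumption}\label{ass:modes}
Every undamped mode $v$ has $v_i=0$ for all players with $d_i\ge2$.
\end{assumption}

This holds if all players are scalar. It also holds, for any player dimensions, if $\Hs$ has no purely imaginary eigenvalue, for instance if $S(w^\star)\succ0$.

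Assumption~\ref{ass:modes} provides an orthogonal projector $Q$ commuting with $\Hs$ and $\Hs^\top$, and a symmetric matrix $X\succeq0$, such that
\begin{equation}\label{eq:QX}
N_k=QN_kQ,\qquad X=QXQ,\qquad \Hs X+X\Hs^\top=Q .
\end{equation}
If all players are scalar, take $Q=X=0$. Otherwise let $\mathcal C\subseteq\R^d$ be spanned by the real and imaginary parts of the undamped modes, and let $Q$ project onto $\mathcal C^\perp$. By~\eqref{eq:mode}, $\mathcal C$ is invariant under $\Hs$ and $\Hs^\top$, so $Q$ commutes with both. By Assumption~\ref{ass:modes}, $\mathcal C^\perp$ contains the coordinate subspaces of the nonscalar players, which gives the first identity. The eigenvalues of $\Hs$ on $\mathcal C^\perp$ have positive real part. Hence the classical solution $X=\int_0^\infty e^{-t\Hs}Qe^{-t\Hs^\top}dt$ of the Lyapunov equation gives the other two.

In the auxiliary results and in all proofs we translate coordinates so that $w^\star=0$. On $\mathcal U$ define
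\[
g(w)=\ip{F(w)}{w}+\rho\norm w^2\ge0,\qquad G(w)=F(w)+\Hs^\top w,
\]
and write $g_k=g(w^k)$ and $G_k=G(w^k)$. The following lemma adapts the classical argument that bounds the gradient of a nonnegative function by its square root~\cite{glaeser}.

\begin{lemma}\label{lem:monotone}
Under Assumption~\ref{ass:ball}, $\norm{G(w)+2\rho w}^2\le4(2L+\rho)\,g(w)$ for all $w\in\mathcal U$.
\end{lemma}

\begin{proof}
For $v\in\mathcal U$, monotonicity of $F+\rho I$ gives
\[
\ip{F(w)+\rho w}{v}+\ip{F(v)+\rho v}{w}\le g(w)+g(v).
\]
Moreover $\norm{F(v)-\Hs v}\le\frac L{2R}\norm v^2$, $\norm w\le2R$ and $g(v)\le(L+\rho)\norm v^2$. Thus
\[
\ip{G(w)+2\rho w}{v}\le g(w)+(2L+\rho)\norm v^2 .
\]
Take $v=(G(w)+2\rho w)/(4L+2\rho)$, which lies in $\mathcal U$ because $\norm v\le\norm w$.
\end{proof}

Thus, wherever the dissipation $g$ is small, $F$ is close to the fixed linear map $-\Hs^\top$, even far from the equilibrium.

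\subsection{Control of the secant updates}\label{subsec:updates}

Until the end of the proof of Theorem~\ref{thm:main}, Assumptions~\ref{ass:ball} and~\ref{ass:modes} are in force and $0<\norm{w^0}\le R$. We fix $\varepsilon\in(0,1)$ and suppose that
\begin{equation}\label{eq:gamma}
\gamma\coloneqq\sigma^2(\tau-\eta/2)-\rho\ \ge\ \varepsilon\sigma^2\tau .
\end{equation}
In particular $\eta<2\tau$ and $\rho\le\sigma^2\tau$. Put
\[
\beta=2b\tau^{1/3},\qquad \theta_k=\eta+2^{-k},
\]
where $b\in(0,1]$ will be fixed in Lemma~\ref{lem:key}. The letter $C$ and the constants in $O(\cdot)$ depend only on $\varepsilon,L,\sigma,\norm X$, and not on $b$. We take $\tau\le\tau_0$, with $\tau_0$ small in terms of these four quantities and $b$. We may thus assume that $\beta$ is as small as needed and that $\tau\le\beta^2$, so that $\eta,\rho=O(\beta^2)$. Lemma~\ref{lem:monotone} gives
\begin{equation}\label{eq:G}
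\norm{G(w)}^2\le C\big(g(w)+\tau^2\norm w^2\big).
\end{equation}

Call an index $n$ \emph{admissible} if $\norm{w^k}\le\frac32R$ and $\tau\norm{M^k}\le\beta$ for all $k\le n$. For admissible $k$ we have $\norm{N_k}\le\norm{B_k}\le\beta$, and antisymmetry of $\Ahat_k$ gives
\begin{equation}\label{eq:step}
\begin{gathered}
\ip{F_k}{s_k}=-\eta\norm{F_k}^2,\qquad \norm{s_k}^2=\eta^2\norm{F_k}^2\big(1+O(\beta^2)\big),\\
s_k=-\eta F_k+O(\eta\beta\norm{w^k}),\qquad \eta\sigma\norm{w^k}\le\eta\norm{F_k}\le\norm{s_k}\le2\eta L\norm{w^k}.
\end{gathered}
\end{equation}
Hence $\norm{w^{k+1}}=(1+O(\eta))\norm{w^k}$, so $w^{k+1}\in\mathcal U\setminus\{0\}$. Furthermore $y_k=J_ks_k$, where the matrix $J_k=\int_0^1H(w^k+ts_k)\,dt$ has norm at most $L$ and differs from each of $H(w^k)$ and $H(w^{k+1})$ by $O(\eta)$. In particular,
\begin{equation}\label{eq:y}
y_k=-\eta H(w^k)F_k+O(\beta\norm{s_k}).
\end{equation}

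\begin{proposition}\label{prop:slow}
If $k$ is admissible, then $\tau\norm{r_k}\le C\beta\theta_k$. If $k+1$ is admissible, then
\begin{equation}\label{eq:turn}
s_{k+1}-s_k=\eta^2H(w^k)F_k+O(\beta\theta_k\norm{s_k}).
\end{equation}
\end{proposition}

\begin{proof}
Let $k+1$ be admissible. We have $\norm{\Ahat_{k+1}-\Ahat_k}\le2\norm{r_k}$ and
\begin{equation}\label{eq:diff}
s_{k+1}-s_k=-\eta(I-\tau\Ahat_{k+1})y_k+\eta\tau(\Ahat_{k+1}-\Ahat_k)F_k .
\end{equation}
Therefore $\norm{u_{k+1}-u_k}\le2\norm{s_{k+1}-s_k}/\norm{s_k}\le C(\eta+\tau\norm{r_k})$. The secant equation reads $M^{k+1}u_k=J_ku_k$, so
\[
r_{k+1}=(J_{k+1}-M^{k+1})(u_{k+1}-u_k)+(J_{k+1}-J_k)u_k .
\]
It follows that
\[
\tau\norm{r_{k+1}}\le C\beta(\eta+\tau\norm{r_k})+C\tau\eta\le\tfrac12\tau\norm{r_k}+C\beta\eta .
\]
Since $\tau\norm{r_0}\le\tau L+\beta\le C\beta$, the first claim follows by iteration. Inserting it and~\eqref{eq:y} into~\eqref{eq:diff} proves~\eqref{eq:turn}.
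\end{proof}

After a short initial phase, then, the secant matrix changes slowly, whether or not it is accurate.

\subsection{The key lemma: a Lyapunov function containing the secant matrix}

We measure progress by
\[
\Phi_k=\tfrac12\norm{w^k}^2+\tau\ip{F_k}{w^k}-\tfrac\tau2\ip{w^k}{M^kw^k}-\tfrac12\norm{B_kw^k}^2 .
\]
Cross terms involving the gradient are familiar from dynamics with Hessian-driven damping~\cite{aabr}. The last two terms are specific to our problem. The third cancels the contribution of $(M^k)^\top$, about which the secant equation gives no information. The fourth cancels the remaining error of order $\beta^2$.

\begin{lemma}\label{lem:key}
If $b$ is small enough in terms of $\varepsilon,L,\sigma,\norm X$, then for every admissible $n$ and every $j\le n$,
\begin{equation}\label{eq:key}
\log\frac{\norm{w^n}}{\norm{w^j}}+\frac\eta4\sum_{k=j}^{n-1}\frac{g_k}{\norm{w^k}^2}\le C\beta-(1-\varepsilon)\eta\gamma(n-j).
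\end{equation}
\end{lemma}

\begin{proof}
Fix $k<n$. We drop the index $k$ and mark the index $k+1$ by a prime. Let
\[
\mathcal E=(\eta\beta^3+\beta2^{-k})\norm w^2 .
\]
Since $\eta\le2\beta^2$, each of $\beta\theta\eta$, $\beta^2\theta^2$, $\beta^3\theta$ and $\tau\eta^2$, multiplied by $\norm w^2$, is $O(\mathcal E)$.

\emph{Step 1: the increment of $\Phi$.} From $M'=M+ru^\top$, $M's=y$ and $\tau(M')^\top=\tau M'-2B'$ we obtain
\[
\tfrac\tau2\big(\ip{w'}{M'w'}-\ip w{Mw}\big)=\tfrac\tau2\ip wr\ip wu+\tau\ip wy-\ip w{B's}+\tfrac\tau2\ip sy .
\]
The increment of the first three terms of $\Phi$ is therefore exactly
\[
\ip w{(I+B')s}+\tfrac12\norm s^2+\tau\ip Fs+\tfrac\tau2\ip sy-\tfrac\tau2\ip wr\ip wu .
\]
By Proposition~\ref{prop:slow}, $B'-B=\frac\tau2(ru^\top-ur^\top)$ has norm $O(\beta\theta)$. Hence the vector $B'w'-Bw=Bs+(B'-B)(w+s)$ has norm $O(\beta\theta\norm w)$, and
\begin{align*}
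\tfrac12\norm{B'w'}^2-\tfrac12\norm{Bw}^2&=\ip{Bw}{Bs}+\ip{Bw}{(B'-B)w}+O(\mathcal E)\\
&=-\ip w{B^2s}+\tfrac\tau2\ip{Bw}r\ip wu+\tfrac\tau2\ip wr\ip w{Bu}+O(\mathcal E).
\end{align*}
Subtracting and using~\eqref{eq:step}, we find
\begin{equation}\label{eq:increment}
\begin{aligned}
\Phi'-\Phi={}&\ip w{(I+B+B^2)s}-\eta(\tau-\eta/2)\norm F^2\\
&-\tfrac\tau2\ip wr\ip w{(I+B)u}-\tfrac\tau2\ip{Bw}r\ip wu+O(\mathcal E).
\end{aligned}
\end{equation}

\emph{Step 2: estimating the terms.} Put $z=\norm{Qw}+\norm{QF}$. By~\eqref{eq:QX}, $\norm{NF}\le\beta z$ and $|\ip w{NF}|\le\beta z^2$. Since $s=-\eta((I-B)F+NF)$,
\begin{align*}
(I+B+B^2)s&=-\eta\big((I-B^3)F+(I+B+B^2)NF\big),\\
(I+B)s&=-\eta\big((I-B^2)F+(I+B)NF\big).
\end{align*}
Using $\ip Fw=g-\rho\norm w^2$, $\beta z\norm w\le z^2+\beta^2\norm w^2$ and $\norm s\ge\eta\sigma\norm w$, we get
\begin{align*}
\ip w{(I+B+B^2)s}&=-\eta g+\eta\rho\norm w^2+O(\eta\beta z^2+\mathcal E),\\
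\norm w\,|\ip w{(I+B)u}|&\le C(g+z^2+\beta^2\norm w^2),\\
\norm w\,|\ip wu|&\le C(g+\beta\norm w^2).
\end{align*}
The two terms of~\eqref{eq:increment} that contain $r$ are thus $O(\beta\theta(g+z^2+\beta^2\norm w^2))$. This is $O(\eta\beta(g+z^2)+\mathcal E)$, because $g+z^2\le C\norm w^2$. Also $QF=QG-\Hs^\top Qw$, so~\eqref{eq:G} gives $z^2\le C(\norm{Qw}^2+g+\beta^2\norm w^2)$. Together with $\norm F\ge\sigma\norm w$, these estimates yield
\begin{equation}\label{eq:Phi}
\Phi'-\Phi\le-\eta(1-C\beta)g-\eta\gamma\norm w^2+C_1\eta\beta\norm{Qw}^2+C\mathcal E .
\end{equation}

\emph{Step 3: the nonscalar players.} We have $s=\eta\Hs^\top w-\eta G+O(\eta\beta\norm w)$. By $X\succeq0$, \eqref{eq:QX} and~\eqref{eq:G},
\begin{align*}
\ip{w'}{Xw'}-\ip w{Xw}\ge2\ip{Xw}s&\ge\eta\norm{Qw}^2-C\eta\norm{Qw}(\norm G+\beta\norm w)\\
&\ge\tfrac\eta2\norm{Qw}^2-C\eta(g+\beta^2\norm w^2).
\end{align*}
Set $\Psi_k=\Phi_k-2C_1\beta\ip{w^k}{Xw^k}$. For small $\beta$, \eqref{eq:Phi} becomes
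\[
\Psi'-\Psi\le-\tfrac\eta2g-\eta(\gamma-C_2\beta^3)\norm w^2+C\beta2^{-k}\norm w^2 .
\]

\emph{Step 4: summation.} Fix $b$ so that $16C_2b^3\le\varepsilon^2\sigma^2$. Then $C_2\beta^3\le\varepsilon\gamma/2$ by~\eqref{eq:gamma}. At admissible indices, $\Psi_k=\frac12\norm{w^k}^2(1+O(\beta))>0$. Hence, for small $\beta$,
\[
\log\Psi_{k+1}-\log\Psi_k\le\frac{\Psi_{k+1}-\Psi_k}{\Psi_k}\le-\frac\eta2\frac{g_k}{\norm{w^k}^2}-2(1-\varepsilon)\eta\gamma+C\beta2^{-k}.
\]
Summing over $j\le k<n$ and dividing by two gives~\eqref{eq:key}.
\end{proof}

Lemma~\ref{lem:key} uses no bound on $M^k-\Hs$ beyond $\norm{M^k}\le2b\tau^{-2/3}$. It remains to show that this bound persists.

\subsection{Growth of the secant matrices}

The iterates may stay far from $w^\star$ for about $1/(\eta\tau)$ steps, so adding the usual deterioration bounds gives far too much. We use instead the dissipation sum in~\eqref{eq:key}, together with Lemma~\ref{lem:monotone}.

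\begin{lemma}\label{lem:growth}
Let $\ell=\log(1/\tau)$. If $n-1$ is admissible, then $\norm{M^n}\le\norm{M^0}+C\ell\tau^{-1/2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a representation of $M^n$.} For every matrix $K$,
\begin{equation}\label{eq:broyden}
M^{k+1}-K=(M^k-K)(I-u_ku_k^\top)+(y_k-Ks_k)\frac{s_k^\top}{\norm{s_k}^2}.
\end{equation}
Fix a unit vector $p_n$. As in the two-loop recursion of~\cite{lmmulti}, define backwards
\[
c_k=\frac{\ip{s_k}{p_{k+1}}}{\norm{s_k}^2},\qquad p_k=p_{k+1}-c_ks_k\qquad(k<n).
\]
Then $\norm{p_k}\le1$ and $p_k\perp s_k$. For $j<n$, \eqref{eq:broyden} gives
\[
(M^n-K)p_n=(M^j-K)p_j+\sum_{k=j}^{n-1}c_k(y_k-Ks_k).
\]
If $\norm K\le L$, the last summand has norm at most $2L$, so
\begin{equation}\label{eq:representation}
\norm{M^np_n}\le\norm{M^j}+4L+\Big\lVert\sum_{k=j}^{n-2}c_k(y_k-Ks_k)\Big\rVert .
\end{equation}
For $k\le n-2$, orthogonality gives $c_k=-\ip{s_{k+1}-s_k}{p_{k+1}}/\norm{s_k}^2$. By~\eqref{eq:turn} and~\eqref{eq:step},
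\begin{equation}\label{eq:c}
c_k=\bar c_k+O\Big(\frac{\beta\theta_k}{\norm{s_k}}\Big),\qquad
\bar c_k\coloneqq-\frac{\ip{H(w^k)F_k}{p_{k+1}}}{\norm{F_k}^2},
\end{equation}
and consequently
\begin{equation}\label{eq:p}
\norm{p_{k+1}-p_k}=|c_k|\,\norm{s_k}\le C\theta_k .
\end{equation}

\emph{Step 2: the case $\norm{w^{n-1}}\ge\tau R$.} We use~\eqref{eq:representation} with $j=0$ and $K=-\Hs^\top$, so that $y_k-Ks_k=G_{k+1}-G_k$. All sums in this step run over $0\le k\le n-2$. Put $T=\eta(n-1)$. Lemma~\ref{lem:key}, applied between the indices $0$ and $n-1$, gives
\[
T\le C\ell/\tau,\qquad \eta\sum g_k/\norm{w^k}^2\le C\ell .
\]
By~\eqref{eq:G} and the Cauchy--Schwarz inequality,
\[
\eta\sum\frac{\norm{G_k}}{\norm{w^k}}\le C\sqrt{T(\ell+\tau^2T)}\le C\ell\tau^{-1/2}.
\]
Call a scalar or vector sequence $(\xi_k)_{0\le k\le n-2}$ \emph{slow} if $\norm{\xi_k}\le C/\norm{w^k}$ and, for $k\ge1$, $\norm{\xi_k-\xi_{k-1}}\le C\theta_k/\norm{w^k}$. Summation by parts and $\norm{G_k}\le2L\norm{w^k}$ show that a slow sequence satisfies
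\begin{equation}\label{eq:abel}
\Big\lVert\sum\xi_k\cdot(G_{k+1}-G_k)\Big\rVert\le C+C\sum\theta_k\frac{\norm{G_k}}{\norm{w^k}}\le C\ell\tau^{-1/2}.
\end{equation}
The sequence $F_k/\norm{F_k}^2$ is slow, since its increments have norm $\norm{y_{k-1}}/(\norm{F_{k-1}}\norm{F_k})$. The sequences $H(w^k)$ and $p_{k+1}$ are bounded and have increments $O(\theta_k)$, the latter by~\eqref{eq:p}. Hence both $\bar c_k$ and $\psi_k/\norm{F_k}^2$ are slow, where $\psi_k=(H(w^k)+\Hs^\top)F_k$.

Thus~\eqref{eq:abel} bounds the contribution of $\bar c_k$ to~\eqref{eq:representation}. To treat $c_k-\bar c_k$, note that~\eqref{eq:step} and~\eqref{eq:y} give
\begin{equation}\label{eq:psi}
G_{k+1}-G_k=-\eta\psi_k+O(\eta\beta\norm{w^k}).
\end{equation}
Take the inner product with $\psi_k/\norm{F_k}^2$, sum, and apply~\eqref{eq:abel}. Since $\tau^{1/2}\le\beta$, this yields
\[
\eta\sum\frac{\norm{\psi_k}^2}{\norm{F_k}^2}\le C\ell\tau^{-1/2}+C\beta T\le C\ell\beta/\tau .
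\]
By~\eqref{eq:psi} and the Cauchy--Schwarz inequality,
\[
Z\coloneqq\sum\frac{\norm{G_{k+1}-G_k}}{\norm{w^k}}\le C\sqrt{T\ell\beta/\tau}+C\beta T\le C\ell\beta^{1/2}/\tau .
\]
Finally, \eqref{eq:c} and the bounds $\norm{s_k}\ge\eta\sigma\norm{w^k}$, $\norm{G_{k+1}-G_k}\le2L\norm{s_k}$ and $\beta^3\le8\tau$ give
\[
\sum|c_k-\bar c_k|\,\norm{G_{k+1}-G_k}\le C\beta(Z+1)\le C\ell\beta^{3/2}/\tau\le C\ell\tau^{-1/2}.
\]
As $p_n$ was arbitrary, the claim holds in this case.

\emph{Step 3: the case $\norm{w^{n-1}}<\tau R$.} Let $j\le n-1$ be the first index with $\norm{w^j}<\tau R$. Either $j=0$ or Step~2 applies to $M^j$, so $\norm{M^j}\le\norm{M^0}+C\ell\tau^{-1/2}$. Now take $K=\Hs$ in~\eqref{eq:representation}. Assumption~\ref{ass:ball} gives $\norm{y_k-\Hs s_k}\le C\norm{s_k}\norm{w^k}/R$. By~\eqref{eq:p} and Lemma~\ref{lem:key}, the sum in~\eqref{eq:representation} has norm at most
\[
C\tau\sum_{k\ge j}\theta_k\,e^{-(1-\varepsilon)\eta\gamma(k-j)}\le C\tau(1+1/\gamma)\le C .\qedhere
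\]
\end{proof}

The matrices therefore grow by at most $C\tau^{-1/2}\log(1/\tau)$, while Lemma~\ref{lem:key} tolerates the larger order $\tau^{-2/3}$. This gap closes the argument.

\subsection{Global linear convergence}

\begin{theorem}[Linear convergence from arbitrary initial data]\label{thm:main}
Let $w^\star$ be a stable Nash equilibrium, let Assumptions~\ref{ass:ball} and~\ref{ass:modes} hold, and let $\varepsilon\in(0,1)$. There are $b,\tau_0>0$, depending only on $\varepsilon,L,\sigma$ and $\norm X$, with the following property. Suppose that $0<\tau\le\tau_0$, $\eta>0$ and
\[
\gamma=\sigma^2(\tau-\eta/2)-\rho\ge\varepsilon\sigma^2\tau .
\]
Then, for all initial data with
\[
\norm{w^0-w^\star}\le R,\qquad \norm{M^0}\le b\,\tau^{-2/3},
\]
the MultiLRSGA iterates satisfy
\begin{equation}\label{eq:rate}
\norm{w^k-w^\star}\le(1+\varepsilon)\,e^{-(1-\varepsilon)\eta\gamma k}\,\norm{w^0-w^\star},\qquad k\ge0 .
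\end{equation}
If all players are scalar, then $b$ and $\tau_0$ depend only on $\varepsilon,L,\sigma$.
\end{theorem}

\begin{proof}
The case $w^0=w^\star$ is trivial. Otherwise take $b$ from Lemma~\ref{lem:key}. The index $0$ is admissible, since $\tau\norm{M^0}\le\beta/2$. Suppose that $n-1$ is admissible. For small $\tau_0$, Lemma~\ref{lem:key} and~\eqref{eq:step} give
\[
\norm{w^n}\le(1+2\eta L)e^{C\beta}R\le\tfrac32R,
\]
and Lemma~\ref{lem:growth} gives
\[
\tau\norm{M^n}\le\beta/2+C\tau^{1/2}\log(1/\tau)\le\beta .
\]
These restrictions on $\tau_0$ do not depend on $n$, so every index is admissible. Lemma~\ref{lem:key} with $j=0$ yields~\eqref{eq:rate} once $e^{C\beta}\le1+\varepsilon$.
\end{proof}

For monotone games we use the following standard fact: a continuous monotone map $\R^d\to\R^d$ is maximally monotone, so the preimage of every point is convex~\cite[Chapter~20]{bc}.

\begin{corollary}[Monotone games]\label{cor:global}
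Let the game be monotone on $\Omega=\R^d$, with a stable Nash equilibrium $w^\star$. Suppose that Assumption~\ref{ass:modes} holds, as it always does after splitting the players.
\begin{enumerate}
\item[(a)] For every $\kappa\in(0,2)$ and every bounded set of initial data $(w^0,M^0)$, there is $\tau_1>0$ such that MultiLRSGA converges linearly to $w^\star$ from all these data whenever $0<\tau\le\tau_1$ and $0<\eta\le\kappa\tau$.
\item[(b)] Given any $(w^0,M^0)$, run MultiLRSGA with $\eta=\tau=\frac12$. Whenever $\norm{F_k}>\tau^{-1}e^{-\tau^3k}\norm{F_0}$, halve $\eta$ and $\tau$ and start again from $(w^0,M^0)$ with $k=0$. Then there are finitely many restarts, and the last run converges linearly to $w^\star$.
\end{enumerate}
\end{corollary}

\begin{proof}
The set $F^{-1}(0)$ is convex and $w^\star$ is isolated in it, so $w^\star$ is the only zero of $F$. By invertibility of $\Hs$ and compactness, $\norm{F(w)}/\norm{w-w^\star}$ has a positive lower bound on every punctured ball. Hence Assumption~\ref{ass:ball} holds for every $R$, with $\rho=0$ and suitable $L,\sigma$. Part~(a) follows from Theorem~\ref{thm:main} with $\varepsilon=1-\kappa/2$, because $b\tau^{-2/3}\to\infty$ as $\tau\to0$.

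For~(b), the theorem with $\varepsilon=\frac12$ gives $\norm{F_k}\le\frac{3L}{2\sigma}e^{-\sigma^2\tau^2k/4}\norm{F_0}$ for all small $\tau$. So no restart occurs once $\tau$ is small enough. In the last run, $F_k\to0$ linearly by the restart test. By the inverse function theorem, every sufficiently small vector has an isolated preimage near $w^\star$, and by convexity it has no other. Hence $\norm{w^k-w^\star}\le2\norm{\Hs^{-1}}\norm{F_k}$ for large $k$.
\end{proof}

\begin{corollary}[Games without monotonicity]\label{cor:local}
Let $w^\star$ be a stable Nash equilibrium satisfying Assumption~\ref{ass:modes}, and let $\kappa\in(0,2)$. There are $b,c,\tau_1>0$ such that MultiLRSGA converges linearly to $w^\star$ whenever
\[
0<\tau\le\tau_1,\qquad 0<\eta\le\kappa\tau,\qquad \norm{w^0-w^\star}\le c\tau,\qquad \norm{M^0}\le b\tau^{-2/3}.
\]
\end{corollary}

\begin{proof}
Choose a closed ball in $\Omega$, with centre $w^\star$ and radius $2R_0$, on which $H$ is $L_H$-Lipschitz, $\norm H\le L$ and $\norm{F(w)}\ge\sigma\norm{w-w^\star}$. Enlarge $L$ so that $L\ge L_HR_0$. On this ball $S(w)\succeq-L_H\norm{w-w^\star}I$. For $R=c\tau\le R_0$, Assumption~\ref{ass:ball} therefore holds with the same $L,\sigma$ and with $\rho=2L_Hc\tau$. Take $\varepsilon=(2-\kappa)/4$ and $c$ such that $2L_Hc\le\varepsilon\sigma^2$. Then~\eqref{eq:gamma} holds, and Theorem~\ref{thm:main} applies with constants independent of $R$.
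\end{proof}

Theorem~1 of~\cite{multi} also covers larger parameters and games that violate Assumption~\ref{ass:modes}, provided the initial data are accurate. In that regime the classical argument of~\cite{bdm} shows that the condition $\eta\tau(h-1)L_F<1$ can simply be deleted. Indeed, suppose that $\norm{I-\eta(I-\tau A(w^\star))\Hs}<q<1$, as assumed there. Since $\norm{\Ahat_k-A(w^\star)}\le2\norm{M^k-\Hs}$, there are $R,\delta>0$ such that $\norm{w^k}\le R$ and $\norm{M^k-\Hs}\le2\delta$ imply $\norm{w^{k+1}}\le q\norm{w^k}$. By~\eqref{eq:broyden} they also imply $\norm{M^{k+1}-\Hs}\le\norm{M^k-\Hs}+L_H\norm{w^k}$. Shrink $R$ so that $L_HR\le(1-q)\delta$. Induction then gives $\norm{w^k}\le q^k\norm{w^0}$ whenever $\norm{w^0}\le R$ and $\norm{M^0-\Hs}\le\delta$.

\section{Explicit Games and Sharpness}\label{sec:examples}

We begin with the three-player game tested in~\cite[Section~5]{multi}. Its gradient is $F(w)=w+K\tanh(w)$, where $\tanh$ acts componentwise and $K$ is antisymmetric with absolute row sums at most $1.8$. The matrix $S(w)$ has unit diagonal and off-diagonal entries $\frac12K_{jl}(\operatorname{sech}^2w_l-\operatorname{sech}^2w_j)$, so $S(w)\succeq0.1\,I$ by Gershgorin's theorem. Corollary~\ref{cor:global} thus applies with the original three players. It covers the starting point used there and any initial matrices, for small $\tau$. We make no claim about the value $\tau=1$ of that experiment.

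Next consider two scalar players with $f_1=\sigma x_1x_2=-f_2$, and let $M^0=\Hs$. Then $M^k=\Hs$ for all $k$, and
\[
\norm{w^{k+1}}^2=\big(1-2\sigma^2\eta(\tau-\eta/2)+\sigma^4\eta^2\tau^2\big)\norm{w^k}^2 .
\]
The method diverges for $\eta\ge2\tau$, and the exponent $\eta\gamma$ in~\eqref{eq:rate} is exact to leading order as $\tau\to0$. Two copies of this game show that the permitted size of $M^0$ is optimal up to a constant.

\begin{proposition}\label{prop:exponent}
Consider four scalar players with $f_1=x_1x_2=-f_2$ and $f_3=x_3x_4=-f_4$. For every $\tau\in(0,\frac18]$ there are a plane $V$ through the origin and a matrix $M^0$ with $\norm{M^0}\le4\tau^{-2/3}$ such that MultiLRSGA diverges for every $\eta>0$ and every $w^0\in V\setminus\{0\}$.
\end{proposition}

\begin{proof}
Identify $\R^4$ with $\C^2$ through $(x_1-\ii x_2,\,x_3+\ii x_4)$. Then $\Hs=\operatorname{diag}(\ii,-\ii)$, and the real transpose of a complex-linear map is its Hermitian adjoint. Let $\phi\in(0,\pi/6]$ satisfy $a\coloneqq\sin\phi=\tau^{1/3}$, and put $c=\cos\phi$. In the orthonormal basis $e_1=(\cos\frac\phi2,\sin\frac\phi2)$, $e_2=(\sin\frac\phi2,-\cos\frac\phi2)$, we have $\Hs e_1=\ii ce_1+\ii ae_2$. Put
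\[
q=\frac{c^3}{a^2},\qquad \zeta=\frac a{\tau c}(1-\ii\tau q),
\]
and define, in this basis,
\[
M^0=\begin{pmatrix}\ii c&-\ii a-2\bar\zeta\\ \ii a&\ii q\end{pmatrix},\qquad\text{so that}\qquad
\Ahat_0=\begin{pmatrix}\ii c&-\bar\zeta\\ \zeta&\ii q\end{pmatrix}.
\]
Then $M^0=\Hs$ on $V=\C e_1$, and
\[
(I-\tau\Ahat_0)\Hs e_1=\ii\begin{pmatrix}c-\ii\tau c^2+\tau\bar\zeta a\\ a-\tau\zeta c-\ii\tau qa\end{pmatrix}=\frac\ii c\,e_1 .
\]
By induction the iterates stay in $V$, every $r_k$ vanishes, and $\norm{w^k}=(1+\eta^2/c^2)^{k/2}\norm{w^0}$. Finally, $q\le\tau^{-2/3}$, $\tau q\le\frac12$ and $c\ge\sqrt3/2$, so $|\zeta|\le1.3\,\tau^{-2/3}$. Since $\tau^{-2/3}\ge4$, we get $\norm{M^0}\le1+a+2|\zeta|+q\le4\tau^{-2/3}$.
\end{proof}

The last result shows that Assumption~\ref{ass:modes} cannot be dropped. Here a single initial matrix causes divergence for every choice of parameters.

\begin{proposition}\label{prop:players}
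Let $F(w)=\Hs w$ have a stable Nash equilibrium at $0$. Suppose that, for some undamped mode $v$ and some player $j$, the vectors $\operatorname{Re}v_j$ and $\operatorname{Im}v_j$ are linearly independent. Let $V=\operatorname{span}\{\operatorname{Re}v,\operatorname{Im}v\}$. Then there is $M^0$ such that MultiLRSGA diverges for all $\eta,\tau>0$ and all $w^0\in V\setminus\{0\}$.
\end{proposition}

\begin{proof}
Let the columns of $U\in\R^{d\times2}$ be an orthonormal basis of $V$. The $j$th block row of $U$ has rank two, so it has a left inverse $P$. By~\eqref{eq:mode}, $U^\top\Hs U$ is antisymmetric. Let $N$ have the $(j,j)$ block $P^\top(U^\top\Hs U)P$ and all other blocks zero. Then $W=(\Hs-N)U$ satisfies $U^\top W=0$. Set
\[
M^0=N+WU^\top+UW^\top .
\]
We have $M^0U=\Hs U$. The antisymmetric part of $M^0$ is the block diagonal matrix $N$, so $\Ahat_0=0$. Since $V$ is invariant under $\Hs$, induction gives $w^k\in V$, $M^k=M^0$ and $w^{k+1}=(I-\eta\Hs)w^k$. On $V$ the map $\Hs$ is antisymmetric with square $-\omega^2I$, where $\ii\omega\ne0$ is the eigenvalue of $v$. Thus $\norm{w^k}=(1+\eta^2\omega^2)^{k/2}\norm{w^0}$.
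\end{proof}

An example is $f_1=\ip{x_1}{x_2}=-f_2$ with $x_1,x_2\in\R^2$, where one can take $v_1=(1,\ii)$ and $v_2=\ii v_1$. From the initial data of Proposition~\ref{prop:players}, the two-player method diverges for all parameters. From the same data, the method for the four split players converges linearly under the conditions of Corollary~\ref{cor:global}.

\section{Conclusion}\label{sec:conclusion}

In monotone games with a stable equilibrium, MultiLRSGA needs neither a good starting point nor accurate secant matrices, provided that no undamped mode involves a nonscalar player. Splitting the players always ensures this. Arbitrary initialization can fail because the diagonal blocks of the correction are discarded, while the number of players is no obstacle. The stepsize threshold, the leading constant in the rate and the order $\tau^{-2/3}$ of the initial matrices cannot be improved.

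Two questions remain open. For unsplit players, our results do not decide global convergence when Assumption~\ref{ass:modes} fails but every block of every undamped mode is a complex multiple of a real vector. We have also not determined the optimal dependence of $\tau_0$ on $L$ and $\sigma$.

\begin{thebibliography}{99}

\bibitem{aabr} F.~Alvarez, H.~Attouch, J.~Bolte and P.~Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. \emph{J. Math. Pures Appl.}, 81:747--779, 2002.

\bibitem{balduzzi} D.~Balduzzi, S.~Racani\`ere, J.~Martens, J.~Foerster, K.~Tuyls and T.~Graepel. The mechanics of $n$-player differentiable games. In \emph{Proc. ICML}, pages 354--363, 2018.

\bibitem{bc} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{broyden} C.~G. Broyden. A class of methods for solving nonlinear simultaneous equations. \emph{Math. Comp.}, 19:577--593, 1965.

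\bibitem{bdm} C.~G. Broyden, J.~E. Dennis and J.~J. Mor\'e. On the local and superlinear convergence of quasi-Newton methods. \emph{J. Inst. Math. Appl.}, 12:223--245, 1973.

\bibitem{multi} K.~R. Foglia, V.~Colao and A.~Borz\`i. MultiLRSGA: A method for multi-player differentiable games. arXiv:2605.03263, 2026.

\bibitem{lm} K.~R. Foglia, F.~S. Pisani and V.~Colao. Limited-memory LRSGA: An iterative method for computing Nash equilibria in competitive optimization problems. arXiv:2510.26983, 2025.

\bibitem{lmmulti} K.~R. Foglia, F.~S. Pisani and V.~Colao. Nash-bargaining HalpernSGD via limited-memory MultiLRSGA: A two-phase optimizer for multi-objective learning. arXiv:2609.03616, 2026.

\bibitem{glaeser} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier}, 13(2):203--210, 1963.

\bibitem{jiang} R.~Jiang and A.~Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626, 2024.

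\bibitem{korpelevich} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12:747--756, 1976.

\bibitem{letcher} A.~Letcher, D.~Balduzzi, S.~Racani\`ere, J.~Martens, J.~Foerster, K.~Tuyls and T.~Graepel. Differentiable game mechanics. \emph{J. Mach. Learn. Res.}, 20(84):1--40, 2019.

\bibitem{lifukushima} D.-H. Li and M.~Fukushima. A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. \emph{Optim. Methods Softw.}, 13:181--201, 2000.

\bibitem{vater} N.~Vater, K.~R. Foglia, V.~Colao and A.~Borz\`i. A low-rank symplectic gradient adjustment method for computing Nash equilibria. arXiv:2510.25716, 2025.

\end{thebibliography}

\end{document}
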